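# On What a Large Rashomon Ratio Certifies: Sparse Linear Classifiers at Twice the Error, and No Less

Claude

*Autonomous unpublished manuscript*

The Rashomon ratio is the fraction of a hypothesis space that is nearly optimal. Semenova, Rudin and Parr proposed a large ratio as evidence that a simple and accurate model exists. We determine how much this evidence proves for linear classifiers under the 0-1 loss, with the uniform prior on directions, when "simple" means having at most $k$ nonzero weights. Suppose that a fraction $r\le 1/2$ of all classifiers have error at most $\epsilon$, and that $\tau=\log(1/r)/k$ is at most $1/2$. We prove that, on every data set and in every dimension, some $k$-sparse classifier has error at most
$$2\epsilon+O\Big(\epsilon\tau+\frac{\tau}{\log(1/\tau)}\Big).$$
For $\epsilon\le1/5$ and $r\le e^{-6}$, we construct data sets showing that the factor two is exact and that both remainder terms are optimal up to an absolute constant. The factor two persists even as $r$ approaches $1/2$. There are data sets on which almost half of all linear classifiers are exactly optimal, with accuracy 75%, while every model that reads $o(p)$ of the $p$ features has accuracy at most $50\%+o(1)$.

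## 1 Introduction

Searching for a sparse classifier is expensive, so it would help to know beforehand that a good one exists. Semenova, Rudin and Parr [14] suggested looking at the size of the *Rashomon set*, the set of nearly optimal models. Their existence theorems require the simple class to be a random sample of the complex class, or to cover the Rashomon set under a Lipschitz loss. Sparse classifiers under the 0-1 loss satisfy neither requirement. They are far from a random sample, and an arbitrarily small change of weights can change the error by a constant.

What remains of the principle if both assumptions are removed? *If the Rashomon ratio is all that we know about a data set, how accurate a sparse classifier can we promise?*

One might expect either that a large enough ratio puts a sparse model in the Rashomon set, or that nothing follows without a condition on margins, noise or feature scales. Both expectations are wrong. *The ratio guarantees a classifier whose number of features does not depend on the dimension, provided that we accept twice the error.* Any smaller factor can require a constant fraction of all features.

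Our contributions are as follows. (i) We show that the factor two is unavoidable for ratios arbitrarily close to $1/2$, even if the simple model may be any decision tree of small depth. (ii) We prove a lower bound on the additional error that comes from having only $k$ weights. (iii) We prove an upper bound for all data sets, which matches (i) and (ii) when $\epsilon\le1/5$, $r\le e^{-6}$ and $k\ge2\log(1/r)$. (iv) We show that no constant factor works for Gaussian-kernel classifiers with the Gaussian process prior.

## 2 Related Work

**Rashomon sets and simple models:** The Rashomon effect was named by Breiman [4]. The closest earlier results are Theorems 6 and 7 of [14], which make the two assumptions described above. Coupkova et al. [6] extend the random-sample theorem to infinite classes and study the uniform prior on the sphere that we use. Semenova et al. [13] and Boner et al. [3] derive simplicity from noise. Fox et al. [7] test whether features can be dropped using the location and shape of an exact or approximate Rashomon ellipsoid, and argue that size alone does not explain when simpler models exist. For linear classifiers, our results quantify what size alone does explain. We know of no earlier bound of this kind for the 0-1 loss on arbitrary data.

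**Margins and sparsification:** A classifier with a large margin can be sparsified by sampling its coordinates [12, 1] or by discrepancy methods [10]. A large Rashomon ratio does not provide a margin. Our last step combines the sampling probabilities of Arora et al. [1] with the sub-isotropic rounding of Bansal [2]. We include a proof of the version that we need.

**Voting and central classifiers:** A majority vote has at most twice the average error of its voters [11]. The mean of a log-concave posterior over linear classifiers has a similar guarantee with factor $e$ [8]. Neither classifier is sparse, and Rashomon sets for the 0-1 loss need not be convex.

**Entropy methods:** We use Talagrand's transport inequality [15] and the entropic Brascamp–Lieb inequality [5]. Lemma 9 adapts to subspaces an idea from communication complexity, namely fixing coordinates until the rest have nearly full entropy [9].

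## 3 Rashomon Set Definitions and Notation

A data set consists of $n$ points $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$. Repetitions are allowed, so we may give the points rational weights that sum to one. The hypothesis space $\mathcal F_2$ consists of all linear classifiers $w\in\mathbb R^p$, with empirical risk
$$\hat L(w)=\frac1n\,\#\{i:\ y_i\langle w,x_i\rangle\le0\}.$$
An intercept can be included as a constant feature. The simpler space $\mathcal F_1$ consists of the *$k$-sparse* classifiers, which have at most $k$ nonzero weights. We write $\hat L_k$ for the smallest empirical risk in $\mathcal F_1$.

The risk depends only on the direction of $w$. The uniform prior on directions can therefore be represented by the standard Gaussian measure $\rho$. For a Rashomon parameter $\theta\ge0$, put $\epsilon=\min_w\hat L(w)+\theta$. The Rashomon set and ratio of [14] are
$$\hat R_{set}(\mathcal F_2,\theta)=\{w:\hat L(w)\le\epsilon\},\qquad \hat R_{ratio}(\mathcal F_2,\theta)=\rho\{w:\hat L(w)\le\epsilon\}.$$
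Since $\hat L(w)+\hat L(-w)\ge1$, the ratio is at most $1/2$ whenever $\epsilon<1/2$.

**Definition 1 (Certified risk).** $W(\epsilon,r,k)$ is the supremum of $\hat L_k$ over all dimensions and all data sets with $\rho\{\hat L\le\epsilon\}\ge r$.

Thus $W$ is the best guarantee that any theorem can derive from $\epsilon$, $r$ and $k$. Throughout, logarithms are natural and
$$t=\log\frac1r,\qquad \tau=\frac tk,\qquad \Gamma(\epsilon,\tau)=\epsilon\tau+\frac{\tau}{\log(1/\tau)}.$$

A deterministic classifier *reads at most $k$ features* if it inspects at most $k$ coordinates of each input, possibly choosing them adaptively. Examples are decision trees of depth $k$, scoring systems with $k$ terms, and $k$-sparse linear classifiers with any intercept.

## 4 What a Large Rashomon Ratio Cannot Certify

### 4.1 The Error Can Double

**Theorem 2 (The factor two is necessary).** *Let $\epsilon\in(0,1/4]$ be rational, let $r<1/2$, and let $N\ge1$. There is a data set with $N+1$ features such that $\min_w\hat L(w)=\epsilon$ and $\hat R_{ratio}(\mathcal F_2,0)>r$, while for every $k$, each classifier that reads at most $k$ features has error at least $2\epsilon(1-k/N)$.*

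The construction has many rare subpopulations, each marked by its own feature. A random dense classifier guesses on them and gets half right. A sparse classifier does not notice them and gets almost all of them wrong. Taking $\epsilon=1/4$ gives the example in the abstract. This does not contradict the theorems of [14], but it shows that their assumptions cannot simply be dropped.

### 4.2 A Finite Number of Features Costs More

**Theorem 3 (Lower bound on the remainder).** *There is an absolute constant $c>0$ with the following property. Let $\epsilon\in[0,1/5]$ be rational, let $0<r\le e^{-6}$, and let $k\ge2\log(1/r)$. There is a data set with $\rho\{\hat L\le\epsilon\}\ge r$ and*
$$\hat L_k\ge2\epsilon+c\,\Gamma(\epsilon,\tau).$$

The two terms of $\Gamma$ have different causes. The term $\epsilon\tau$ appears because a fraction $r$ of random classifiers guess unusually well. The term $\tau/\log(1/\tau)$ is present even when $\epsilon=0$. It comes from perturbations at many scales, which a dense classifier averages out but a sparse one cannot avoid.

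### 4.3 For Kernel Classifiers, No Factor Suffices

Consider classifiers $\operatorname{sign}(a+g(x))$. Under the prior, $a$ is standard normal and $g$ is an independent centered Gaussian process with covariance $e^{-|x-x'|^2}$.

**Proposition 4 (No guarantee for Gaussian kernels).** *For every $\epsilon\in(0,1/2)$ and $N\ge4$, there is a data set with $N$ features on which the optimal kernel classifier has error zero and the Rashomon ratio with parameter $\epsilon$ exceeds $\epsilon^2$. On this data set, each classifier that reads at most $k$ features has error at least $\frac12(1-k/N)$.*

The results of this section are proved in Appendix A.

## 5 What a Large Rashomon Ratio Does Certify

For linear classifiers, the examples above are the worst possible.

**Theorem 5 (Existence of a sparse classifier).** *There is an absolute constant $C$ with the following property. Let $\epsilon\ge0$, $0<r\le1/2$ and $k\ge2\log(1/r)$. Every data set with $\rho\{\hat L\le\epsilon\}\ge r$ satisfies*
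$$\hat L_k\le2\epsilon+C\,\Gamma(\epsilon,\tau).$$

The proof is in Appendix B, and its idea is as follows. A set of large Gaussian measure lies close to its own reflection, so we can find two good classifiers whose midpoint is short. The midpoint is correct wherever both classifiers are, which accounts for $2\epsilon$. A short vector can be sparsified with little added noise. The difficulty is that even a little noise can spoil points with small margins. We choose the pair at random so that these points receive a usable margin often enough to compensate.

Theorems 3 and 5, together with the monotonicity of $W$ in $\epsilon$, determine the certified risk.

**Corollary 6 (The certified risk).** *For $0\le\epsilon\le1/5$, $0<r\le e^{-6}$ and $k\ge2\log(1/r)$,*
$$c\,\Gamma(\epsilon,\tau)\le W(\epsilon,r,k)-2\epsilon\le C\,\Gamma(\epsilon,\tau).$$

Table 1 restates these bounds as numbers of features.

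*Table 1: Worst-case sparsity needed to reach a target error, for sufficiently small $\alpha>0$. The last two rows assume $r\le e^{-6}$.*

| Error level of the Rashomon set | Target error | Nonzero weights needed |
|---|---|---|
| Rational $\epsilon\in(0,1/4]$, any $r<1/2$ | $(2-\alpha)\epsilon$ | at least $\alpha(p-1)/2$ |
| Fixed $\epsilon\in(0,1/5]$ | $2\epsilon+\alpha$ | $\Theta_\epsilon\big(\log(1/r)/\alpha\big)$ |
| $\epsilon=0$ | $\alpha$ | $\Theta\big(\log(1/r)/(\alpha\log(1/\alpha))\big)$ |

Theorem 5 also holds for any prior of the form $w_j=s_jg_j$, where $g$ is standard Gaussian and $s$ is independent of $g$. To see this, fix a value of $s$ for which the conditional ratio is at least $r$, and absorb it into the features. This covers Laplace and Student priors.

The guarantee extends to the true risk $L(w)=\mathbb P(y\langle w,x\rangle\le0)$. Under random label noise, only the excess over the noise rate is doubled.

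**Corollary 7 (True Rashomon sets).** *Let $r$ and $k$ be as in Theorem 5.*

1. *For any data distribution with $\rho\{L\le\epsilon\}\ge r$, we have $\inf_{\mathcal F_1}L\le2\epsilon+C\,\Gamma(\epsilon,\tau)$.*
2. *Suppose that $x$ has a density, and that the labels come from a nonzero linear classifier and are then flipped independently with probability $\nu<1/2$. If $\rho\{L\le\nu+\theta\}\ge r$, then $\inf_{\mathcal F_1}L\le\nu+2\theta+C\,\Gamma(\theta,\tau)$.*

## 6 Conclusion and Implications

For linear classifiers under the 0-1 loss, a large Rashomon ratio is a valid certificate of sparsity, with no assumption on the data. It certifies about twice the error, and no argument that uses only the ratio and the error level can do better. The certificate is therefore most informative when the good models are very accurate, or when most of their error comes from random label noise. To conclude that sparsity costs no accuracy, a practitioner needs further information about the data.

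The constant $C$ from our proof is very large, so Theorem 5 identifies the correct rate but is not a usable numerical bound. We have not treated the uniform prior on a box, or sparse classifiers with bounded integer weights.

## Appendix A: Proofs for the Lower Bounds

### A.1 Proof of Theorem 2

Index the features by $0,\dots,N$, and let $T$ be large. Give the point $(e_0,+1)$ weight $1-2\epsilon$. For $j=1,\dots,N$, give each of the two points $(e_0\pm Te_j,-1)$ weight $\epsilon/N$.

If $w_0\le0$, the error is at least $1-2\epsilon\ge\epsilon$. If $w_0>0$, at least one point of each pair is misclassified, and exactly one is when $T|w_j|>w_0$. So the optimal error is $\epsilon$. It is attained whenever $0<w_0<T\min_{j\ge1}|w_j|$, an event whose probability tends to $1/2$ as $T\to\infty$.

Now run a classifier that reads at most $k$ features on the input $e_0$. For each $j\ge1$ that it does not inspect, it gives the same answer on $e_0\pm Te_j$ as on $e_0$. If that answer is $-1$, its error is at least $1-2\epsilon\ge2\epsilon$. Otherwise its error is at least $2\epsilon(1-k/N)$. ∎

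### A.2 Proof of Theorem 3 via Lemma 8

**Lemma 8 (A separable block that resists sparsity).** *For every integer $K\ge1$, there is a data set with $\rho\{\hat L=0\}\ge1/10$ and*
$$\hat L_{2K}\ge\frac1{2304\,K\log_2(24K)}.$$

*Proof:* Let $D$ be the least positive integer with $2^D\ge12K\sqrt D$, and put $s=3\sqrt D$. Minimality gives
$$4sK\le2^D<8sK.$$
Since $\sqrt D\le2^{D/2}$, it also gives $D<2\log_2(24K)$.

The features are the $4^D$ leaves of a complete 4-ary tree. Identify each node $B$ with its set of leaves, and write $w(B)=\sum_{j\in B}w_j$. For each node $B$ at depth $\ell\ge1$, include the point
$$z_B=s\mathbf 1-2^\ell\mathbf 1_B$$
with label $+1$ and weight $2^{-D-\ell-2}$. These weights sum to less than $1/2$. Put the remaining weight on $(\mathbf 1,+1)$.

*Random classifiers.* For Gaussian $w$, each $Z_B=w(B)/\sqrt{|B|}$ is standard normal. Write $Z$ for this variable at the root. Then $\langle w,z_B\rangle=2^D(sZ-Z_B)$. All points are classified correctly if $Z\ge1$ and $Z_B<s$ at all other nodes. By the union bound, this has probability at least
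$$0.158-\tfrac43\,4^D\cdot\tfrac12e^{-9D/2}>\tfrac1{10}.$$

*Sparse classifiers.* Let $w$ have at most $2K$ nonzero weights. If $\langle w,\mathbf 1\rangle\le0$, its error exceeds $1/2$. Otherwise, normalize so that $\langle w,\mathbf 1\rangle=1$.

Call a node $B$ at depth $\ell$ *light* if $w(B)<s2^{-\ell}$. The root is light, and any other node is light exactly when $z_B$ is classified correctly. Starting from the root, repeatedly replace a node by its four children whenever all four are light. This ends with a partition of the features into light nodes, each of which is a leaf or has a child that is not light.

The values $w(B)$ over this partition sum to one. Its leaves contribute at most $2Ks2^{-D}\le1/2$. Hence its other nodes satisfy $\sum_B s2^{-\ell(B)}\ge1/2$. Each of them has a misclassified child of weight $2^{-D-\ell(B)-3}$, and these children are distinct. The error is therefore at least
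$$\frac{2^{-D-4}}{s}>\frac1{128s^2K}=\frac1{1152\,DK}.\qquad∎$$

*Proof of Theorem 3:* Put $m=\lfloor t/6\rfloor$ and $K=\lceil k/m\rceil$. Then $m\ge t/12$ and $12\le K\le13/\tau$. The data set has two parts, supported on disjoint sets of features.

*The first part has total weight $9/10$.* Let
$$N=16mK^2,\qquad \mu=\frac{2\epsilon}{1-1/(8K)}<0.45.$$
Give $(e_0,+1)$ weight $0.9-\mu$. For $j=1,\dots,N$, give $(e_0-Te_j,-1)$ weight $\mu/N$.

Split these $N$ indices into $m$ groups of size $16K^2$. For Gaussian $w$, let $\Sigma$ be the sum of the signs of $w_j$ in one group. Since $\mathbb E\Sigma^4\le3(\mathbb E\Sigma^2)^2$, the Paley–Zygmund inequality and symmetry give $\mathbb P(\Sigma\ge2K)\ge3/32$. So, with probability at least $\frac12(3/32)^m$, we have $w_0>0$ and at least $N/2+mK$ of the other weights are positive.

The point $e_0-Te_j$ is classified correctly when $Tw_j>w_0$. For sufficiently large $T$, it follows that with probability at least $\frac12 11^{-m}$, this part contributes error at most
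$$\mu\Big(\frac12-\frac1{16K}\Big)=\epsilon.$$

A $k$-sparse classifier either misclassifies $e_0$, which costs $0.9-\mu\ge\mu$, or misclassifies every $e_0-Te_j$ with $w_j=0$. In both cases this part contributes at least
$$\mu\Big(1-\frac kN\Big)\ge\mu\Big(1-\frac1{16K}\Big)\ge2\epsilon+\frac{\epsilon}{8K}.$$

*The second part has total weight $1/10$.* It consists of $m$ equally weighted copies of the block in Lemma 8, each on its own features. A Gaussian $w$ makes no error on this part with probability at least $10^{-m}$. A $k$-sparse classifier has at most $2K$ nonzero weights in at least half of the copies. So this part contributes at least $1/(46080\,K\log_2(24K))$ to its error.

By independence, $\rho\{\hat L\le\epsilon\}\ge\frac12 110^{-m}\ge e^{-6m}\ge r$. Adding the two lower bounds and using $K\le13/\tau$ and $\tau\le1/2$ proves the theorem. ∎

This bound does not depend on counting ties as errors or on omitting an intercept. The argument for the first part applies to any classifier that reads at most $k$ features. In the second part, split each point $(z,+1)$ into $(z,+1)$ and $(-z,-1)$. If $\langle w,z\rangle\le0$, one of these is misclassified for any intercept and any fixed label on ties. This changes $c$ by at most a factor of two.

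### A.3 Proof of Proposition 4

Give $(0,+1)$ weight $1/2$, and give each of the $N$ points $(Te_j,-1)$ weight $1/(2N)$. The argument of Appendix A.1 gives the lower bound for classifiers that read at most $k$ features. The kernel matrix is nonsingular, so error zero is attainable.

As $T\to\infty$, the joint law of $-a,\ g(0),\ g(Te_1),\dots,g(Te_N)$ converges in total variation to that of $N+2$ independent standard normals. Put $J=\lfloor2\epsilon N\rfloor$. The error is at most $\epsilon$ if $g(0)>-a$ and $-a$ is among the $J+2$ largest of these values. By exchangeability, the limiting probability of this event is
$$\frac{\binom{J+2}{2}}{(N+2)(N+1)}\ge\frac{2\epsilon^2N^2}{(N+2)(N+1)}>\epsilon^2.\qquad∎$$

## Appendix B: Proofs for the Existence Results

### B.1 Facts about Relative Entropy

Let $X$ be a random vector in a Euclidean space $H$. Write $\mathrm{KL}(X)$ for the relative entropy of its law with respect to the standard Gaussian on $H$. Write $X_F=P_FX$ for its projection on a subspace $F$, and $X_u=\langle X,u\rangle$ for a unit vector $u$. The entropy of a projection is measured against the standard Gaussian on that subspace. Conditional relative entropies are averaged over the conditioning variable, so for orthogonal subspaces the chain rule reads
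$$\mathrm{KL}(X_{F\oplus F'})=\mathrm{KL}(X_F)+\mathrm{KL}(X_{F'}\mid X_F).$$
The standard normal distribution function is $\Phi$. We use the following known facts.

**(E1)** Total variation distance is at most $\sqrt{\mathrm{KL}(P\|Q)/2}$ (Pinsker). Also, $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ (Donsker–Varadhan). Taking $f=|x|^2/4$ gives
$$\mathbb E|X_F|^2\le4\,\mathrm{KL}(X_F)+2\dim F.$$

**(E2)** For every orthonormal basis $e_1,\dots,e_N$ of $H$, there is a coupling of $X$ with a standard Gaussian $G$ such that, for all $j$,
$$\mathbb E\langle X-G,e_j\rangle^2\le2\,\mathrm{KL}(X_{e_j}\mid X_{e_1},\dots,X_{e_{j-1}}).$$
This is the one-dimensional inequality of [15], applied to the successive conditional laws.

**(E3)** If $u_i$ are unit vectors, $c_i\ge0$ and $\sum_i c_iu_iu_i^\top\preceq\lambda I$, then
$$\sum_ic_i\,\mathrm{KL}(X_{u_i})\le\lambda\,\mathrm{KL}(X).$$
When the matrix equals $\lambda I$, this is the entropic Brascamp–Lieb inequality [5]. The general case follows by adding eigenvectors with nonnegative weights.

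### B.2 A Regular Slice of the Rashomon Set

Call $X$ *$\delta$-regular* if $\mathrm{KL}(X_F)\le\delta^2\dim F$ for every subspace $F\subseteq H$.

**Lemma 9 (Regular slice).** *Let $A\subseteq\mathbb R^p$ be a Borel set with $\rho(A)\ge e^{-t}$, and let $0<\delta\le1$. There are a subspace $V_0$, a vector $v\in V_0$, and a $\delta$-regular random vector $X$ in $H=V_0^\perp$ such that $v+X\in A$ almost surely, and*
$$\mathrm{KL}(X)\le t,\qquad \dim V_0+|v|^2\le8t/\delta^2.$$

*Proof:* Call a triple $(V_0,v,X)$, with $v\in V_0$ and $X$ in $V_0^\perp$, *admissible* if $v+X\in A$ almost surely and
$$\mathrm{KL}(X)+\frac{\delta^2}{8}\big(\dim V_0+|v|^2\big)\le t.\tag{1}$$
The Gaussian conditioned on $A$ gives an admissible triple with $V_0=\{0\}$. Choose an admissible triple with $\dim V_0$ maximal.

Suppose that $\mathrm{KL}(X_F)>\delta^2\dim F$ for some subspace $F\subseteq V_0^\perp$. Conditioning on $X_F=u$ gives a new triple, consisting of $V_0\oplus F$, the vector $v+u$, and the conditional law of $X-u$. By the chain rule and (E1), the left side of (1) changes on average by
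$$-\mathrm{KL}(X_F)+\frac{\delta^2}{8}\big(\dim F+\mathbb E|X_F|^2\big)\le-\frac12\mathrm{KL}(X_F)+\frac{3\delta^2}{8}\dim F<0.$$
So the new triple is admissible with positive probability, which contradicts maximality. ∎

### B.3 One Matrix Controls All Directions

For a unit vector $u$, let $\Delta(u)=\sup_a|\mathbb P(X_u\le a)-\Phi(a)|$. Let $\mathcal M$ be the set of symmetric matrices on $H$ with $0\preceq M\preceq\delta^2I$ and $\operatorname{tr}M\le t$.

**Lemma 10 (Simultaneous Gaussian approximation).** *Let $X$ be $\delta$-regular with $\mathrm{KL}(X)\le t$, and let $u_1,\dots,u_m$ be unit vectors in $H$. There are a matrix $M\in\mathcal M$ and a coupling of $X$ with a standard Gaussian $G$ such that*
$$\mathbb E\langle X-G,u_i\rangle^2+\Delta(u_i)^2\le6\,u_i^\top Mu_i\qquad\text{for all } i.\tag{2}$$

*Proof:* Consider the vector in $\mathbb R^m$ of differences between the two sides of (2). As the coupling and $M$ vary, these vectors form a convex set. It is compact because the two marginals are fixed and have finite second moments. By separation from the nonpositive orthant, it suffices to satisfy any one nonnegative combination of the inequalities.

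Fix weights $c_i\ge0$ and put $\Sigma=\sum_ic_iu_iu_i^\top$. Let $\lambda_1\ge\dots\ge\lambda_N$ be its eigenvalues, with orthonormal eigenvectors $e_j$, and put $\lambda_{N+1}=0$. Define $\mu_j$ by $\mu_1+\dots+\mu_j=\min(j\delta^2,t)$, and set
$$M=\sum_j\mu_je_je_j^\top\in\mathcal M,\qquad \Theta=\sum_ic_iu_i^\top Mu_i=\sum_j\lambda_j\mu_j.$$

*The coupling.* Apply (E2) in this basis. By the chain rule and the hypotheses, its first $j$ conditional entropies sum to at most $\min(j\delta^2,t)$. Summation by parts gives
$$\sum_ic_i\,\mathbb E\langle X-G,u_i\rangle^2=\sum_j\lambda_j\,\mathbb E\langle X-G,e_j\rangle^2\le2\Theta.\tag{3}$$

*The distribution functions.* Let $d=\min(N,\lfloor t/\delta^2\rfloor)$ and $F=\operatorname{span}(e_1,\dots,e_d)$. By the definition of $\mu_j$,
$$\delta^2(\lambda_1+\dots+\lambda_d)\le\Theta,\qquad t\lambda_{d+1}\le\Theta.\tag{4}$$
Write a unit vector as $u=\beta u'+\sigma u''$, where $\beta,\sigma\ge0$ and $u'\in F$, $u''\perp F$ are unit vectors. Terms with zero coefficient are omitted. Put $\kappa=\mathrm{KL}(X_{u''}\mid X_F)$. We claim that
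$$\Delta(u)^2\le2\delta^2\beta^2+2\sigma^2\kappa.\tag{5}$$

If $\beta^2\ge1/2$, then Pinsker's inequality and regularity give $\Delta(u)^2\le\delta^2/2$, which suffices.

Otherwise $\sigma^2>1/2$. Replacing $X_{u''}$ by an independent standard normal changes probabilities by at most $\sqrt{\kappa/2}$. The distribution function then becomes $\mathbb E\,\Phi((a-\beta X_{u'})/\sigma)$. By (E2) in dimension one, $X_{u'}$ can be coupled to a standard normal within mean distance $\sqrt2\,\delta$. Replacing it by that normal yields $\Phi(a)$, and changes the expectation by at most
$$\frac{\beta}{\sigma\sqrt{2\pi}}\cdot\sqrt2\,\delta\le\beta\delta.$$
Hence $\Delta(u)^2\le\kappa+2\beta^2\delta^2$, which proves (5).

Apply this decomposition to each $u_i$. We have
$$\sum_ic_i\beta_i^2=\lambda_1+\dots+\lambda_d,\qquad \sum_ic_i\sigma_i^2u_i''u_i''^\top=P_{F^\perp}\Sigma P_{F^\perp}\preceq\lambda_{d+1}I.$$
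Applying (E3) conditionally on $X_F$ gives $\sum_ic_i\sigma_i^2\kappa_i\le\lambda_{d+1}t$. By (4) and (5), $\sum_ic_i\Delta(u_i)^2\le4\Theta$. Adding (3) completes the proof. ∎

### B.4 Rounding a Short Vector

From now on, put $z_i=y_ix_i$. For $s\ge0$, define $\psi(a,s)=s/(s+a^2)$ if $a>0$, and $\psi(a,s)=1$ if $a\le0$.

**Lemma 11 (Sparsification that preserves a subspace).** *Let $b\in\mathbb R^p$, let $V$ be a subspace with $4(\dim V+1)\le k$, and put $\eta=4|b|^2/k$. Then*
$$\hat L_k\le\frac1n\sum_{i=1}^n\psi\big(\langle b,z_i\rangle,\ \eta\operatorname{dist}(z_i,V)^2\big).$$

*Proof:* The case $b=0$ is trivial. We first show that for any $Q\succeq0$ there is a random $k$-sparse vector $w$ with
$$\mathbb Ew=b,\qquad w-b\perp V,\qquad \mathbb E(w-b)^\top Q(w-b)\le\eta\operatorname{tr}Q.\tag{6}$$

We use only the coordinates with $b_j\ne0$. Put
$$\omega_j=\min\Big(1,\frac{kb_j^2}{2|b|^2}\Big),\qquad R=\operatorname{diag}(b_j/\omega_j),\qquad Q'=RQR.$$
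We run a martingale $Y$ in the unit cube, starting at $\omega$.

Suppose that the set $J$ of coordinates with $0<Y_j<1$ has more than $2(\dim V+1)$ elements. Choose a nonzero direction $h$, supported on $J$, such that
$$\sum_jh_j=0,\qquad Rh\perp V,\qquad h^\top Q'h\le2\sum_jQ'_{jj}h_j^2.$$
To see that one exists, note that coordinates with $Q'_{jj}=0$ do not enter the inequality. On the other coordinates of $J$, rescale $Q'$ to have unit diagonal. At most half of its eigenvalues then exceed two. So the inequality holds on a subspace of dimension at least $|J|/2$, which exceeds the number of linear equations.

Move $Y$ to one of the two points where the line through $Y$ in direction $h$ leaves the cube, choosing the probabilities so that the step has mean zero. At least one more coordinate reaches $0$ or $1$, so the process stops.

At the end, $\sum_jY_j=\sum_j\omega_j\le k/2$. Thus at most $k/2$ coordinates equal one, and at most $k/2$ are fractional. The vector $w=RY$ is $k$-sparse and has the first two properties in (6). Orthogonality of martingale increments gives the third:
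$$\mathbb E(Y-\omega)^\top Q'(Y-\omega)\le2\sum_jQ'_{jj}\operatorname{Var}Y_j\le2\sum_jQ_{jj}\frac{b_j^2(1-\omega_j)}{\omega_j}\le\eta\operatorname{tr}Q.$$

Now let $z_i^\perp=P_{V^\perp}z_i$, $a_i=\langle b,z_i\rangle$ and $s_i=\eta|z_i^\perp|^2$. Apply (6) with
$$Q=\sum_{i:\,a_i>0}\frac{a_i^2}{(s_i+a_i^2)^2}\,z_i^\perp z_i^{\perp\top}.$$
We have $\langle w,z_i\rangle=a_i+\zeta_i$, where $\zeta_i=\langle w-b,z_i^\perp\rangle$ has mean zero. For $a_i>0$,
$$\mathbf 1[a_i+\zeta_i\le0]\le\frac{(s_i-a_i\zeta_i)^2}{(s_i+a_i^2)^2}.$$
So the expected number of errors among these points is at most
$$\sum_{a_i>0}\frac{s_i^2}{(s_i+a_i^2)^2}+\eta\operatorname{tr}Q=\sum_{a_i>0}\frac{s_i}{s_i+a_i^2}.$$
Counting every other point as an error proves the lemma. ∎

### B.5 Proof of Theorem 5

Fix $\delta=10^{-3}$. We may assume that $\tau$ is below a sufficiently small absolute constant. For the remaining $\tau\le1/2$, the claimed bound exceeds one once $C$ is large enough.

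**Step 1: Choose the subspace.** Apply Lemma 9 to $A=\{\hat L\le\epsilon\}$, obtaining $V_0$, $v$, $H$ and $X$. Among the subspaces $F\subseteq H$ with $\mathrm{KL}(X_F)\ge16\tau\dim F$, choose one of maximal dimension. Then $\dim F\le k/16$. By maximality and the chain rule,
$$\mathrm{KL}(X_{u''}\mid X_F)\le16\tau\qquad\text{for every unit vector } u''\in H\cap F^\perp.\tag{7}$$
Put $V=V_0\oplus F$. Since $t=\tau k\ge\log2$ and $\tau$ is small,
$$\dim V+1\le\frac{8t}{\delta^2}+\frac k{16}+1\le\frac k4.$$

**Step 2: Couple two good classifiers.** Apply Lemma 10 to the normalized vectors $P_Hz_i$, for $z_i\notin V_0$, together with an orthonormal basis of $H$. Including the basis ensures that $\mathbb E|X-G|^2\le6t$. Put $\Lambda=M/\delta^2$, so that $\Lambda\preceq I$ and $\operatorname{tr}\Lambda\le t/\delta^2$.

Take independent vectors $\xi\sim N(0,\Lambda)$ and $\xi'\sim N(0,I-\Lambda)$ in $H$. Both $G_+=\xi+\xi'$ and $G_-=\xi-\xi'$ are standard Gaussian. Draw $X_+$ and $X_-$ so that each pair $(X_\pm,G_\pm)$ has the law of $(X,G)$. With $U_\pm=X_\pm-G_\pm$, we have
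$$X_++X_-=2\xi+U_++U_-.$$
Let $\chi\in\{0,1\}$ be an independent fair coin, and define
$$b=v+\frac\chi4(X_++X_-).$$
Since $v\perp H$,
$$\mathbb E|b|^2\le\frac{8t}{\delta^2}+\frac3{32}\Big(\frac{4t}{\delta^2}+12t\Big)\le\frac{10t}{\delta^2}.$$
Therefore $\eta=4|b|^2/k$ has mean at most $\bar\eta:=40\tau/\delta^2$.

**Step 3: Bound the contribution of one point.** Fix $z=z_i$, and put
$$q=\mathbb P(\langle v+X,z\rangle\le0),\qquad \sigma=\operatorname{dist}(z,V),\qquad \Psi=\psi(\langle b,z\rangle,\eta\sigma^2).$$
We will show that
$$\mathbb E\Psi\le2q+2400\,\bar\eta\,q+\frac{4\bar\eta}{\log(1/\tau)}.\tag{8}$$

If $z\in V_0$, then $\Psi=q\in\{0,1\}$ and (8) holds. Otherwise, rescale $z$ so that $u=P_Hz$ is a unit vector. This changes neither $q$ nor $\Psi$, and it gives $\sigma\le1$. Put $a=\langle v,z\rangle$ and $h=(u^\top\Lambda u)^{1/2}\le1$. By (2),
$$\mathbb E\langle U_\pm,u\rangle^2\le6\delta^2h^2,\qquad q\ge\Phi(-a)-3\delta h.\tag{9}$$

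*Case 1: $a<1/50$.* By (9), $q\ge1/3$. Put $\alpha=1-2q$. If $\alpha\le0$, then $\Psi\le1\le2q$, so assume that $\alpha>0$. Again by (9),
$$0<\alpha\le2\Phi(a)-1+6\delta h.$$
Since $2\Phi(x)-1\ge0.68x$ on $[0,1]$, this forces $a\ge-10\delta h$. Writing $a_+=\max(a,0)$ and $g=a_++h/5$, it also gives
$$\alpha\le a_++6\delta h\le\min(g,1/32).$$

Consider the event that
$$\chi=1,\qquad\langle\xi,u\rangle\ge h,\qquad|\langle U_++U_-,u\rangle|\le h,\qquad\eta\le100\bar\eta.$$
By (9), Markov's inequality and the union bound, its probability is at least $0.079-24\delta^2-0.01>1/16$. This includes the case $h=0$, where the second and third conditions hold almost surely. On this event, $\langle b,z\rangle\ge a+h/4\ge g$. Hence
$$\mathbb E(1-\Psi)\ge\frac1{16}\cdot\frac{g^2}{g^2+100\bar\eta}.$$
If $g^2\ge100\bar\eta$, the right side is at least $1/32\ge\alpha$. Otherwise it is at least
$$\frac{g^2}{3200\bar\eta}\ge g-800\bar\eta\ge\alpha-800\bar\eta.$$
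In both cases $\mathbb E\Psi\le2q+800\bar\eta$. Since $q\ge1/3$, this proves (8).

*Case 2: $a\ge1/50$.* If $\chi=0$, then $b=v$. If $\chi=1$, then
$$b=\tfrac12v+\tfrac14(v+X_+)+\tfrac14(v+X_-).$$
Thus $\langle b,z\rangle\ge a/2$, unless $\chi=1$ and one of $v+X_\pm$ misclassifies $z$. That exception has probability at most $q$, so
$$\mathbb E\Psi\le q+4\bar\eta\,\sigma^2/a^2.\tag{10}$$
The last term is at most $10^4\bar\eta$. So (8) follows if $q\ge10^4\bar\eta$, and also if $\sigma=0$.

In the remaining situation, write $u=P_Fu+\sigma u''$ with $u''$ a unit vector. Let $Z$ be an independent standard normal, and put
$$q_0=\mathbb P\big(a+\langle X,P_Fu\rangle+\sigma Z\le0\big).$$
Regularity and Pinsker's inequality give $\mathbb P(\langle X,P_Fu\rangle\le0)\ge1/3$. Therefore $q_0\ge\Phi(-a/\sigma)/3$.

By (7), the law of $(X_F,X_{u''})$ has relative entropy at most $16\tau$ with respect to the law of $(X_F,Z)$. Apply the Donsker–Varadhan inequality to minus the indicator of misclassification. This gives
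$$-q\le16\tau+\log\big(1-(1-e^{-1})q_0\big)\le16\tau-q_0/2.$$
It follows that
$$\Phi(-a/\sigma)\le6(q+16\tau)\le6(10^4\bar\eta+16\tau).$$
The right side is an absolute constant times $\tau$. For small $\tau$, it is less than $\Phi(-\sqrt{\log(1/\tau)})$. Hence $a^2/\sigma^2\ge\log(1/\tau)$, and (10) gives (8).

**Step 4: Average over the data.** The average of $q$ over the data set is $\mathbb E\hat L(v+X)$, which is at most $\epsilon$. Lemma 11 applies to every realization of $b$. Taking expectations and using (8),
$$\hat L_k\le2\epsilon+2400\,\bar\eta\,\epsilon+\frac{4\bar\eta}{\log(1/\tau)}\le2\epsilon+C\,\Gamma(\epsilon,\tau).\qquad∎$$

### B.6 Proof of Corollary 7

Halfspaces in $\mathbb R^p$ have finite VC dimension. By uniform convergence [16], for every $\zeta>0$ there is a finite data set with $\sup_w|\hat L(w)-L(w)|\le\zeta$. Apply Theorem 5 to this data set at level $\epsilon+\zeta$, and let $\zeta\to0$. This proves the first part.

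For the second part, let $L_0$ be the risk before the labels are flipped. For $w\ne0$, ties have probability zero, so $L(w)=\nu+(1-2\nu)L_0(w)$. Apply the first part to $L_0$ with $\epsilon=\theta/(1-2\nu)$, multiply by $1-2\nu$, and add $\nu$. ∎
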